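\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\avg}{\mathrm{avg}_x\,}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}

\title{Competitive Estimation of Rare-Symbol Distributions over Arbitrary Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an i.i.d.\ source on $m$ symbols from a Poisson sample of mean size $n$ that has passed through a known memoryless channel. All symbols are rare: their probabilities are at most $\lambda/n$, for a fixed $\lambda$. An estimator is compared with an oracle that knows the multiset of probabilities, in Kullback--Leibler risk averaged over the labelings of the symbols. We prove that the excess risk can be made to vanish, uniformly over all channels, if and only if $m=o(n^2)$. The channel need not be invertible, symmetric, or random. We also show that the bound $\lambda/n$ cannot be relaxed to $(\log n)^{2+\varepsilon}/n$, even when $m\le n$. The estimator comes from a minimax argument, and we make no claim about its running time or rate of convergence.
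\end{abstract}

\section{Introduction}

In sequencing experiments, text corpora, and species surveys, most symbols are seen a few times or not at all. Empirical frequencies are then poor estimates. Better ones are built from the profile of the sample, which records how many symbols appear once, twice, and so on \cite{good,osz}.

Farnoud, Santhanam, and Milenkovic \cite{fsm} asked how well a source can be estimated when such a small sample is observed through a noisy channel. Continuing \cite{fms}, they treated repetition channels. They reduced the output to an alternating Markov chain, bounded its pattern redundancy, and proposed to recover the source by inverting the transition probabilities. The missing mass for such channels was later studied in \cite{ctr}. A repetition channel leaves the identities of the symbols intact. Many errors do not: a corrupted read may be compatible with thousands of sequences. The profile of the source sample is then hidden, and the channel may have no inverse.

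For clean samples, the limits are now well understood. The pattern redundancy is $n^{1/3}$ up to logarithmic factors \cite{adjos}. Orlitsky and Suresh \cite{os} showed that one estimator has vanishing \emph{regret}, or excess risk, against an oracle that knows the distribution up to a permutation of the symbols. This benchmark goes back to the compound decision theory of Robbins \cite{robbins}. Valiant and Valiant \cite{vv} proved an analogue for $\ell_1$ loss, and Han, Niles-Weed, Shen, and Wu \cite{hnsw} found the optimal regret up to logarithmic factors. All of these estimators use the true multiplicity of each symbol.

We determine when the same guarantee survives every known memoryless channel. We assume that no symbol is expected to appear more than $\lambda$ times, for a constant $\lambda$. This is the rare-events regime of \cite{wvk} without a lower bound on the probabilities. We use Poisson sampling and average the risk over labelings. The regret then vanishes uniformly over channels exactly when the alphabet size is $o(n^2)$. In particular, it vanishes when the sample and the alphabet have comparable sizes, even if the channel makes the source unidentifiable. The threshold has no counterpart for clean samples, where the regret vanishes for all alphabet sizes \cite{os}. Some bound on $\lambda$ is needed, since the guarantee fails for $\lambda=(\log n)^{2+\varepsilon}$.

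The closest results we know for indirect observations place conditions on the channel. Universal discrete denoising \cite{dude} assumes a fixed alphabet and a channel matrix of full rank. In empirical Bayes for Gaussian linear models, the prior can be estimated consistently when the design is well conditioned \cite{mss}, or when enough of its columns can be approximately orthogonalized \cite{fgsw}. Our setting has two further difficulties. First, the channel may reveal nothing about the multiset. Second, even a consistent estimate of the multiset is not obviously enough, because the oracle uses a high-dimensional posterior that might be sensitive to very small changes of the prior. Redundancy bounds do not settle this, as they concern the next channel output and not the next input.

The proof has three main steps. We first add simulated observations to the data and show that they hardly move the posterior of the multiset. The telescoping argument used here resembles Montanari's pinning lemma \cite{montanari}, but reveals no side information; adding simulated noise to noisy data also appears in \cite{n2n}. We then undo the contribution of a single source symbol by a dimension-free division inequality for power series, in the spirit of the product inequalities of \cite{bbem}. Finally, we show that if $m=o(n^2)$, every channel is either nearly useless to the oracle or allows the moments of the multiset to be estimated.

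Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:prelim} reduces the regret to a conditional mutual information and establishes the stability of the posterior. The upper bound is proved in Section~\ref{sec:upper}, and the two lower bounds in Section~\ref{sec:lower}.

\section{Small-Sample Distribution Estimation over Memoryless Channels}\label{sec:problem}

A source with distribution $p$ on $\mathcal{A}=\{1,\dots,m\}$ emits a $\Poi(n)$ number of i.i.d.\ symbols. The multiplicities $N_x$, $x\in\mathcal{A}$, are thus independent Poisson variables with means $\theta_x=np_x$. A channel $W$ replaces each occurrence of $x$, independently, by a draw from a distribution $W_x$ on a countable alphabet $\mathcal{B}$. For example, the symbols may be DNA sequences and the outputs may be individual reads affected by repetitions, deletions, and substitutions.

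The order of the outputs carries no information, so the observation is the vector $Y$ of output counts. It lies in the countable set $\Omega$ of finitely supported vectors of nonnegative integers indexed by $\mathcal{B}$. We write $Y(A)$ for the number of outputs in $A\subseteq\mathcal{B}$. An estimator $q$ assigns a distribution $q(\cdot|y)$ on $\mathcal{A}$ to each $y\in\Omega$. It may depend on $n$, $\lambda$, and $W$.

The \emph{shape} of $p$ is the multiset $M=\{\theta_1,\dots,\theta_m\}$. Let $\mathcal{M}$ be the set of shapes whose elements are all at most $\lambda$. It is nonempty when $m\ge n/\lambda$. Given $M$, let $\theta$ be a uniformly random ordering of $M$, let $p=\theta/n$, and generate $N$ and $Y$ as above. The risk of $q$ and the minimax regret of the channel are
\[
r(q,M)=E_M\,D\bigl(p\,\|\,q(\cdot|Y)\bigr),\qquad
\Reg_{n,\lambda}(W)=\inf_q\sup_{M\in\mathcal{M}}\Bigl(r(q,M)-\min_{q'}r(q',M)\Bigr).
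\]
The inner minimum is the risk of an oracle that knows $M$. For the noiseless channel it is the permutation oracle of \cite{os,hnsw}; see also \cite{gr}.

Let $X$ be a fresh symbol drawn from $p$, independent of $(N,Y)$ given $\theta$. Since $r(q,M)=E_M[-\log q(X|Y)]-H(p)$, the oracle uses $q_M(x|y)=P(X=x\,|\,M,Y=y)$, and
\begin{equation}\label{eq:excess}
r(q,M)-\min_{q'}r(q',M)=E_M\,D\bigl(q_M(\cdot|Y)\,\|\,q(\cdot|Y)\bigr).
\end{equation}

\begin{thm}\label{thm:main}
Fix $\lambda>0$ and let $m=m(n)\ge n/\lambda$. Then
\[
\lim_{n\to\infty}\ \sup_W\ \Reg_{n,\lambda}(W)=0
\qquad\text{if and only if}\qquad m=o(n^2),
\]
where the supremum is over all memoryless channels with $m$ inputs and countably many outputs.
\end{thm}

The two directions are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{rem}
By \eqref{eq:excess} and Pinsker's inequality, an estimator with regret $R$ is within $\sqrt{2R}$ of the oracle's estimate in expected $\ell_1$ distance. Hence $\hat\theta_x=\min\{\lambda,nq(x|Y)\}$ has excess risk at most $\lambda\sqrt{2R}$ for the loss $n^{-1}\sum_x(\hat\theta_x-\theta_x)^2$. For $m=o(n^2)$, this gives an asymptotic solution of the compound decision problem with bounded means in the Poisson inverse problem $Y\sim\Poi(\theta W)$, for every stochastic matrix $W$.
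\end{rem}

\section{Shapes, Profiles, and Technical Preliminaries}\label{sec:prelim}

In this section and the next, $\lambda$ is fixed, $n$ is large, and $n/\lambda\le m\le n^2$. We put $\rho=n/m$, so that $1/n\le\rho\le\lambda$. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, $\law(\cdot)$ denotes a law, and $\mathrm{avg}_x$ is the average over $x\in\mathcal{A}$. Unless stated otherwise, constants $C$ depend only on $\lambda$. A quantity is \emph{negligible}, written $\negl$, if it is $O((\log n)^{-k})$ for every $k$, uniformly in everything except $\lambda$.

A \emph{prior} $\pi$ is a finitely supported distribution on $\mathcal{M}$. It makes $M$ a random variable. The first lemma is a conditional redundancy--capacity bound; compare \cite{ff}.

\begin{lem}\label{lem:minimax}
$\Reg_{n,\lambda}(W)\le\sup_\pi I(M;X|Y)$.
\end{lem}
\begin{proof}
Fix $0<\tau<1$. The estimators with $q(x|y)\ge\tau/m$ form a convex set that is compact in the product topology. On this set, the $\pi$-average of \eqref{eq:excess} is continuous and convex in $q$, and it is linear in $\pi$. Under these conditions the minimax theorem \cite{kyfan} allows us to exchange $\inf_q$ and $\sup_\pi$. For a given $\pi$, the choice $q(x|y)=(1-\tau)P(X=x|Y=y)+\tau/m$ gives at most $I(M;X|Y)-\log(1-\tau)$. Let $\tau\to0$.
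\end{proof}

For discrete variables $A,B,Z$, define $\Delta(A;B|Z)=\|P_{ABZ}-P_{A|Z}P_{BZ}\|$. It is symmetric in $A$ and $B$.

\begin{lem}\label{lem:delta}
Write $\Delta=\Delta(A;B|Z)$.

(a) If $P_{ABZ}$ is within $\varepsilon$ of $k(a|z)\nu(b,z)$ for some stochastic kernel $k$ and measure $\nu$, then $\Delta\le4\varepsilon$.

(b) If $\log\bigl(P(B|A,Z)/u(B)\bigr)\le\Gamma+\xi$ for a distribution $u$, a constant $\Gamma\ge0$, and a random variable $\xi$, then
\[
I(A;B|Z)\le(1+\Gamma)\Delta+\bigl(\sqrt{E\xi^2}+\sqrt2\,\bigr)\sqrt\Delta .
\]
\end{lem}
\begin{proof}
(a) Summing over $a$ gives $\|P_{BZ}-\nu\|\le\varepsilon$, so $\|P_{ABZ}-kP_{BZ}\|\le2\varepsilon$. Summing this over $b$ gives $\|P_{A|Z}P_{BZ}-kP_{BZ}\|=\|P_{AZ}-kP_Z\|\le2\varepsilon$.

(b) Let $\ell=\log(P(B|A,Z)/P(B|Z))$, so that $E\ell=I(A;B|Z)$ and $E(1-e^{-\ell})_+=\Delta/2$. The event $\mathcal{E}=\{\ell>\log2\}$ therefore has probability at most $\Delta$. Outside $\mathcal{E}$ we have $\ell\le2(1-e^{-\ell})_+$, which contributes at most $\Delta$. On $\mathcal{E}$ we use $\ell\le\Gamma+\xi+\zeta$, where $\zeta=\log^+(u(B)/P(B|Z))$. Markov's inequality gives $P(\zeta>t)\le e^{-t}$, so $E\zeta^2\le2$. The Cauchy--Schwarz inequality completes the proof.
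\end{proof}

Let $J=N_X$ be the multiplicity of the fresh symbol in the source sample. Let $G_M$ be the law of a uniformly chosen element of $M$; its mean is $\rho$. Given $M$, the variables $N_x$ and $J$ have the laws
\begin{equation}\label{eq:fg}
f_M(j)=\int\frac{e^{-t}t^j}{j!}\,G_M(dt),\qquad g_M(j)=\frac{(j+1)f_M(j+1)}{\rho}.
\end{equation}
The second formula is the Good--Turing identity. Both laws are mixtures of Poisson laws with means at most $\lambda$, so both are bounded by $\lambda^j/j!$. The generating function of $f_M$ is $F_M(w)=\int e^{t(w-1)}G_M(dt)$.

Put $\eta=(\log n)^{-2}$ and $h=\lceil\sqrt{\log n}\,\rceil$. Note that $\sum_{j>h}\lambda^j/j!$ is negligible. A shape is \emph{regular} if at least $\eta n$ of its elements are at least $\eta$. If $M$ is not regular, then $n\le m\eta+\lambda\eta n$, and
\begin{equation}\label{eq:irregular}
\rho\le2\eta,\qquad P(J\ge1|M)\le\frac1n\sum_x\theta_x^2\le C\eta .
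\end{equation}
For every shape, given $(M,N,Y)$ and $J=0$, the symbol $X$ is uniform on $\{x:N_x=0\}$, by symmetry. The complement of this set has expected size at most $n$. Hence
\begin{equation}\label{eq:zero}
\sum_{x,y}\Bigl|P(X=x,J=0,Y=y|M)-\tfrac1mP(J=0,Y=y|M)\Bigr|\le2\rho .
\end{equation}

\subsection{Properties of Noisy Samples}

We first show that a change to one symbol is lost in the fluctuations of the profile. Let $N_{-x}$ be $N$ without its $x$th entry, and let $\mathbf{e}_x$ be the $x$th unit vector.

\begin{lem}\label{lem:invisible}
Let $M$ be regular.

(a) For every $x\in\mathcal{A}$ and $t\in M$, the distance $\|\law(N_{-x}|M,\theta_x=t)-\law(N_{-x}|M)\|$ is negligible.

(b) If $j\le h$ and $U$ is an independent uniform symbol, then $\|\law(N+j\mathbf{e}_U|M)-\law(N|M)\|$ is negligible.
\end{lem}
\begin{proof}
All these vectors are exchangeable, so it suffices to compare their profiles, in which we also count zeros. Delete at most two elements from $M$ and take independent Poisson variables with the remaining means. We claim that for $a,a'\le2h$, appending the entry $a$ or the entry $a'$ gives profiles whose laws are within $n^{-1/3}$.

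Assume $a\ne a'$. At least $\eta n-2$ of the variables take each of these two values with probability at least $u=e^{-\lambda}\eta^{2h}/(2h)!=n^{-o(1)}$. Each such variable can be generated so that, with probability $2u$, a fair coin chooses between $a$ and $a'$. Condition on which variables use a coin and on the values of all the others. If $B$ coins are used, the distance in question is that between $\mathrm{Bin}(B,1/2)$ and its shift by one, which is $O((B+1)^{-1/2})$. Since $E(B+1)^{-1}\le1/(2u(\eta n-2))$, the claim follows.

For (a), let $t'\ne t$ belong to $M$. The laws of $N_{-x}$ given $\theta_x=t$ and given $\theta_x=t'$ arise from the means $M\setminus\{t,t'\}$ by appending a $\Poi(t')$ or a $\Poi(t)$ entry. These entries exceed $h$ with negligible probability. Apply the claim and average over $t'$. For (b), condition on $\theta_U$ and append $N_U$ or $N_U+j$.
\end{proof}

Let $K_x$ be the Markov kernel on $\Omega$ that adds one independent draw from $W_x$. It acts on measures from the right. Let $P_M=\law(Y|M)$, and let $Q_{M,x}$ be the law, given $M$, of the output produced by all symbols other than $x$. Given $M$ and $\theta_x$, the vector $N_{-x}$ is independent of the pair formed by $N_x$ and the indicator of $X=x$. For regular $M$, Lemma~\ref{lem:invisible}(a) therefore gives
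\begin{gather}
\|P_M-Q_{M,x}F_M(K_x)\|\le\negl,\label{eq:mix}\\
P(X=x,J=j|M)=\frac{g_M(j)}m,\qquad \|\law(Y|M,X=x,J=j)-Q_{M,x}K_x^j\|\le\negl.\label{eq:palm}
\end{gather}

Let $\pi_y$ be the posterior of $M$ given $Y=y$; set $\pi_y=\pi$ if $y$ has probability zero. Let $V_{x,j}$ be the count vector of $j$ new independent draws from $W_x$.

\begin{lem}\label{lem:stable}
If the prior is supported on regular shapes and $j\le h$, then $\avg E\|\pi_Y-\pi_{Y+V_{x,j}}\|$ is negligible.
\end{lem}
\begin{proof}
Let $Y_0=Y$. Obtain $Y_{t+1}$ from $Y_t$ by choosing a uniform symbol $x$ and adding $j$ draws from $W_x$. Then $M,Y_0,Y_1,\dots$ is a Markov chain, and we must bound $E\|\pi_{Y_0}-\pi_{Y_1}\|$. Let $\delta>0$ be a negligible bound for Lemma~\ref{lem:invisible}(b). Kernels contract the $\ell_1$ norm, so
\begin{equation}\label{eq:drift}
\|\law(M,Y_t)-\law(M,Y_0)\|\le t\delta .
\end{equation}

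Let $\varphi_i$ be the number of symbols with $N_x=i$. By exchangeability, $N$ is independent of $M$ given its profile. Thus $I(M;Y_0)\le\sum_{i\ge1}H(\varphi_i)$. We have $E\varphi_i\le n\lambda^{i-1}/i!$, and a nonnegative integer variable with mean $a$ has entropy at most $\log(1+a)+a\log(1+1/a)$. The terms with $i\le\log n$ are $O(\log n)$ each, and the others have bounded sum. Hence $I(M;Y_0)\le C\log^2n$.

Put $T=\lceil\delta^{-1/2}\rceil$, and let $\pi^t_y$ be the posterior of $M$ given $Y_t=y$. For some $t<T$,
\[
E\,D\bigl(\pi^t_{Y_t}\,\|\,\pi^{t+1}_{Y_{t+1}}\bigr)=I(M;Y_t)-I(M;Y_{t+1})\le\frac{C\log^2n}{T}.
\]
By Pinsker's inequality, $E\|\pi^t_{Y_t}-\pi^{t+1}_{Y_{t+1}}\|$ is negligible. By \eqref{eq:drift}, $E\|\pi^s_{Y_s}-\pi_{Y_s}\|\le2s\delta$ for every $s$, and the law of $(Y_t,Y_{t+1})$ is within $t\delta$ of that of $(Y_0,Y_1)$. Since $T\delta$ is negligible, the lemma follows.
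\end{proof}

We now pass to measures on pairs $(M,y)$, on which $K_x$ acts through $y$. Let
\[
\bP(M,y)=\pi(M)P_M(y),\qquad \bQ_x(M,y)=\pi(M)Q_{M,x}(y),
\]
and let $P_Y$ and $Q_x$ be their marginals on $\Omega$. For a signed measure $\nu$ on $\Omega$, put $(\Pi\nu)(M,y)=\pi_y(M)\nu(y)$. The map $\Pi$ preserves norms, and $\Pi P_Y=\bP$. The central object of the proof is
\[
\mu_x=\bQ_x-\Pi Q_x .
\]
It is small when the posterior rule $y\mapsto\pi_y$ remains nearly correct after the outputs of $x$ are removed. We always have
\begin{equation}\label{eq:mu-easy}
\|\mu_x\|\le2\|\bQ_x-\bP\|\le4P(N_x>0)\le4\rho .
\end{equation}

Since $P(N_x=0|\theta)\ge e^{-\lambda}$, we have $Q_x\le e^\lambda P_Y$. It follows that
\[
\|(\Pi Q_x)K_x^j-\Pi(Q_xK_x^j)\|\le e^\lambda E\|\pi_Y-\pi_{Y+V_{x,j}}\|.
\]
For a prior on regular shapes, Lemma~\ref{lem:stable} thus gives
\begin{equation}\label{eq:s}
\avg s_x\le\negl,\qquad\text{where}\quad
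s_x=\sum_{j\ge0}\frac{\lambda^j}{j!}\bigl\|(\Pi Q_x)K_x^j-\Pi(Q_xK_x^j)\bigr\| .
\end{equation}

\begin{lem}\label{lem:master}
Let $\Delta_0=\Delta(M;X|Y,J)$.

(a) If the prior is supported on regular shapes, then $\Delta_0\le C\,\avg\|\mu_x\|+\negl$.

(b) For every prior, $\Delta_0\le C(\rho+\eta)$.

(c) For every prior, $I(M;X|Y)\le C\sqrt{\Delta_0}+C\sqrt{\min\{\Delta(M;J|Y),\,\Delta(X;J|Y)\}}$.
\end{lem}
\begin{proof}
Call a measure \emph{split} if it has the form $k(M|j,y)\nu(x,j,y)$ with $k$ a stochastic kernel. By Lemma~\ref{lem:delta}(a), $\Delta_0$ is at most four times the distance from $\law(M,X,J,Y)$ to any split measure.

(a) By \eqref{eq:palm}, this law is within a negligible distance of $\frac1mg_M(j)(\bQ_xK_x^j)(M,y)$. Replace $\bQ_x$ by $\Pi Q_x$, and then $(\Pi Q_x)K_x^j$ by $\Pi(Q_xK_x^j)$. Since $g_M(j)\le\lambda^j/j!$, these steps cost at most $e^\lambda\avg\|\mu_x\|+\avg s_x$. The result is $\frac1mg_M(j)\pi_y(M)(Q_xK_x^j)(y)$. It is split, with $k$ proportional to $g_M(j)\pi_y(M)$.

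(b) Being split is a separate condition for each $j$. For $j=0$, use \eqref{eq:zero}. For $j\ge1$, the irregular shapes carry mass at most $C\eta$, by \eqref{eq:irregular}. For the remaining mass, apply the construction in (a), together with \eqref{eq:mu-easy}, to the prior conditioned on regular shapes.

(c) The chain rule gives
\[
I(M;X|Y)\le I(M;X|Y,J)+\min\{I(M;J|Y),\,I(X;J|Y)\}.
\]
To bound the last two informations, use Lemma~\ref{lem:delta}(b) with $u(j)=2^{-j-1}$, $\Gamma=0$, and $\xi=(J+1)\log2$.

For the first, note that $P(X|M,Y)\le\lambda/n$, and hence $P(X|M,Y,J)\le\lambda/(nP(J|M,Y))$. Apply Lemma~\ref{lem:delta}(b) with $u$ uniform, $\Gamma=\log(\lambda/\rho)$, and $\xi=-\log P(J|M,Y)$. Here $E\xi^2\le C$, because $P(\xi>(J+1)\log2+t)\le e^{-t}$. Finally, by (b) and $\rho\ge1/n$,
\[
\Gamma\sqrt{\Delta_0}\le C\sqrt\rho\,\log(\lambda/\rho)+C\sqrt\eta\,\log(\lambda n)\le C.
\]
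Thus $I(M;X|Y,J)\le C\sqrt{\Delta_0}$.
\end{proof}

\section{Upper Bound on the Regret}\label{sec:upper}

Let $\Wb=\avg W_x$, and discard the outputs $b$ with $\Wb(b)=0$. For a parameter $L\ge1$, define
\[
A_x=\{b\in\mathcal{B}:\ LW_x(b)\ge n\Wb(b)\},\qquad \alpha_x=W_x(A_x),\qquad \alpha=\avg\alpha_x .
\]
The set $A_x$ consists of the outputs at which one occurrence of $x$ stands out from the background. Since $\sum_xW_x(b)=m\Wb(b)$, the definition gives
\begin{equation}\label{eq:sets}
n\Wb(S)\le LW_x(S)\le L\quad\text{for }S\subseteq A_x,\qquad\quad
|\{x:b\in A_x\}|\le L/\rho\quad\text{for }b\in\mathcal{B}.
\end{equation}

\subsection{Regret over Weak Channels}

When $\alpha$ is small, even the oracle learns almost nothing about $X$. Put $d_{M,x}=\|Q_{M,x}K_x-Q_{M,x}\|$.

\begin{lem}\label{lem:faint}
For every $M\in\mathcal{M}$, we have $\avg(d_{M,x}-2\alpha_x)_+\le CL^{-1/4}$.
\end{lem}
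\begin{proof}
We may assume $L\ge16\lambda^2$. Let $W'_v$ be the restriction of $W_v$ to the complement of $A_v$, and let $\ell(b)=\rho\sum_vW'_v(b)$. Call $b$ \emph{good} if $\ell(b)\ge L^{-1/2}n\Wb(b)$. The set $B$ of the other outputs satisfies $\avg W'_x(B)\le L^{-1/2}$.

For good $b$, every $v$ satisfies $W'_v(b)\le L^{-1/2}\ell(b)$. The $\theta_v$ have mean $\rho$, variance at most $\lambda\rho$, and nonpositive covariances. So $\sum_v\theta_vW'_v(b)$ has mean $\ell(b)$ and variance at most $\lambda L^{-1/2}\ell(b)^2$. Each of its terms is at most $\ell(b)/4$. Fix $x$ and let $\Lambda(b)=\sum_{v\ne x}\theta_vW_v(b)$. By Chebyshev's inequality, $P(\Lambda(b)<\ell(b)/4)\le4\lambda L^{-1/2}$.

Now condition on $\theta$. The output of the symbols other than $x$ is a vector $Y'$ of independent Poisson variables with means $\Lambda(b)$. Let $S$ be the set of good $b\notin A_x$ with $\Lambda(b)\ge\ell(b)/4$. Adding a point according to the restriction of $W_x$ to $S$ gives a measure with density $\sum_{b\in S}W_x(b)Y'_b/\Lambda(b)$ with respect to the law of $Y'$. This density has mean $W_x(S)$ and variance
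\[
\sum_{b\in S}\frac{W_x(b)^2}{\Lambda(b)}\le4L^{-1/2}.
\]
Hence $K_x$ moves the law of $Y'$ by at most $2W_x(S^c)+2L^{-1/4}$. To finish, average over $\theta$ and use $EW_x(S^c)\le\alpha_x+W'_x(B)+4\lambda L^{-1/2}$.
\end{proof}

We have $\|Q_{M,x}K_x^j-Q_{M,x}\|\le jd_{M,x}$, and $f_M$ has mean at most $\lambda$. For regular $M$, \eqref{eq:mix} therefore gives
\begin{equation}\label{eq:faint}
\|P_M-Q_{M,x}\|\le\lambda d_{M,x}+\negl .
\end{equation}

\begin{thm}\label{thm:weak}
For every channel, every prior, and every $L\ge1$, we have $I(M;X|Y)\le C(\alpha+L^{-1/4}+\eta)^{1/2}$.
\end{thm}
\begin{proof}
Put $\delta=\alpha+L^{-1/4}+\eta$. Given $M$, the law of $(X,J,Y)$ is within $C\delta$ of the product of the uniform law on $\mathcal{A}$ with a measure on $(j,y)$. For regular $M$, this follows from \eqref{eq:palm}, \eqref{eq:faint}, and Lemma~\ref{lem:faint}, with the measure $g_M(j)P_M(y)$. For irregular $M$, it follows from \eqref{eq:irregular} and \eqref{eq:zero}. By Lemma~\ref{lem:delta}(a), both $\Delta_0$ and $\Delta(X;J|Y)$ are at most $C\delta$. Apply Lemma~\ref{lem:master}(c).
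\end{proof}

\subsection{Regret for Approximately Known Shapes}

If the shape is approximately known, with generating function close to $F$, then \eqref{eq:mix} and \eqref{eq:s} imply that $\mu_xF(K_x)$ is small for most $x$. We need $\mu_x$ itself to be small. The function $F$ may have zeros in the unit disk, so $F(K_x)$ need not have a bounded inverse. The next lemma avoids this by translating to a region where it does.

\begin{lem}\label{lem:division}
Let $\lambda,\Lambda,\alpha_0>0$. There are $C'$ and $c'\in(0,1]$, depending only on these numbers, with the following property. Let $F(w)=\int e^{t(w-1)}G(dt)$ for a distribution $G$ on $[0,\lambda]$, and let $A\subseteq\mathcal{B}$ satisfy $W_x(A)\ge\alpha_0$. Let $\mu$ be a signed measure on pairs $(M,y)$, with $M$ in a finite set, such that
\[
\|\mu\|_u:=\sum_{M,y}|\mu(M,y)|\,u^{y(A)}\le2e^{\Lambda(u-1)}\qquad\text{for all }u\ge1.
\]
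Then $\|\mu\|\le C'\|\mu F(K_x)\|^{c'}$.
\end{lem}
\begin{proof}
Identify $\mu$ with the vector of power series $\sum_y\mu(M,y)\prod_bz_b^{y_b}$. The norms $\|\cdot\|_u$ are submultiplicative, and $\|\cdot\|=\|\cdot\|_1$. The kernel $K_x$ acts as multiplication by $w=\sum_bW_x(b)z_b$, and $\|w\|_u\le u$. Let $\nu=\mu F(w)$. Then $\|\nu\|_u\le2e^{(\Lambda+\lambda)(u-1)}$, and $\|\nu\|_u^2\le\|\nu\|\,\|\nu\|_{u^2}$ by the Cauchy--Schwarz inequality.

For $\sigma\in\mathbb{C}$, let $\tau_\sigma$ be the substitution $z_b\mapsto z_b+\sigma/W_x(A)$ for all $b\in A$. It is multiplicative, and it maps $w$ to $w+\sigma$. It satisfies $\|\tau_\sigma\nu'\|\le\|\nu'\|_u$ for every series $\nu'$, where $u=1+|\sigma|/\alpha_0$. In particular, $\sigma\mapsto\tau_\sigma\mu$ is an entire function with values in $\ell_1$. Put $R=2+4\lambda e^{2\lambda}$. For $|\sigma|\le3R$, the preceding bounds give
\begin{equation}\label{eq:translate}
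\|\tau_\sigma\mu\|\le C',\qquad \|(\tau_\sigma\mu)F(w+\sigma)\|=\|\tau_\sigma\nu\|\le C'\|\nu\|^{1/2}.
\end{equation}

For real $\sigma$, the first two derivatives of $\log F$ are the mean and the variance of the tilted law proportional to $e^{t(\sigma-1)}G(dt)$. The mean stays in $[0,\lambda]$, so the integral of the variance is at most $\lambda$. Hence there is a $\sigma_0\in[2,R]$ at which the variance is at most $e^{-2\lambda}/4$. Let $t$ have this tilted law, with mean $a$. For every series $\zeta$ with $\|\zeta\|\le2$,
\[
F(\sigma_0+\zeta)=F(\sigma_0)\,e^{a\zeta}\,Ee^{(t-a)\zeta},\qquad
\bigl\|Ee^{(t-a)\zeta}-1\bigr\|\le2e^{2\lambda}E(t-a)^2\le\tfrac12 .
\]
Since $F(\sigma_0)\ge1$, the series $F(\sigma_0+\zeta)$ has an inverse of norm at most $2e^{2\lambda}$. Take $\zeta=w+\sigma-\sigma_0$. By \eqref{eq:translate},
\[
\|\tau_\sigma\mu\|\le C'\|\nu\|^{1/2}\qquad\text{for }|\sigma-\sigma_0|\le1 .
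\]

Apply Hadamard's three-circles theorem to $\tau_\sigma\mu$ composed with a linear functional of norm one, with center $\sigma_0$ and radii $1$, $\sigma_0$, and $2\sigma_0$. The middle circle passes through $\sigma=0$, and \eqref{eq:translate} holds on the outer one. This gives $\|\mu\|\le C'\|\nu\|^{c}$ with $c=\log2/(2\log(2\sigma_0))$. As $\|\nu\|\le2$, we may replace $\sigma_0$ by $R$ in the exponent.
\end{proof}

Call a prior \emph{$\varepsilon$-narrow} if $\|g_M-g_{M'}\|\le\varepsilon$ for all $M,M'$ in its support. The next theorem says that knowing $g_M$ to a small constant accuracy is nearly as good as knowing $M$.

\begin{thm}\label{thm:narrow}
For every $\tau>0$ there is an $\varepsilon>0$ such that, for all large $n$, every channel and every $\varepsilon$-narrow prior satisfy $I(M;X|Y)\le\tau$.
\end{thm}
\begin{proof}
Fix $0<\delta<1$. We find $\varepsilon\le\delta$ such that $\Delta(M;J|Y)$ and $\Delta_0$ are at most $C\delta$ for large $n$. By Lemma~\ref{lem:master}(c), this suffices.

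We have $P(J=j|\theta,N,Y)=n^{-1}\sum_x\theta_x\mathbf{1}\{N_x=j\}$. Given $\theta$, this variable has mean $g_M(j)$ and variance at most $\lambda g_M(j)/n$. Fix $M_0$ in the support of the prior. Summing over $j$ shows that $\law(M,Y,J)$ is within $\varepsilon+Cn^{-1/2}$ of $\bP(M,y)g_{M_0}(j)$. By Lemma~\ref{lem:delta}(a), $\Delta(M;J|Y)\le C\delta$.

If $\rho\le\delta$, then $\Delta_0\le C\delta$ by Lemma~\ref{lem:master}(b). So assume $\rho>\delta$. By \eqref{eq:irregular}, all shapes are then regular, and by Lemma~\ref{lem:master}(a) it remains to bound $\avg\|\mu_x\|$. Take $L=\delta^{-4}$. The symbols with $\alpha_x\le\delta$ contribute at most $C\delta$, by the first inequality of \eqref{eq:mu-easy}, \eqref{eq:faint}, and Lemma~\ref{lem:faint}.

For the other symbols, let $F=F_{M_0}$. By \eqref{eq:fg}, $\|f_M-f_{M_0}\|\le2\lambda\varepsilon$ on the support of the prior. So \eqref{eq:mix} gives
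\[
\|\bQ_xF(K_x)-\bP\|\le2\lambda\varepsilon+\negl .
\]
Taking marginals on $\Omega$ and applying $\Pi$ gives the same bound for $\|\Pi(Q_xF(K_x))-\bP\|$. Moreover, $(\Pi Q_x)F(K_x)$ is within $s_x$ of $\Pi(Q_xF(K_x))$. Therefore
\[
\|\mu_xF(K_x)\|\le4\lambda\varepsilon+s_x+\negl .
\]
Under $Q_x$, the number of outputs in $A_x$ is a mixture of Poisson variables. By \eqref{eq:sets}, their means are at most $\lambda m\Wb(A_x)\le\lambda L/\delta$. Also $\sum_M|\mu_x(M,y)|\le2Q_x(y)$. Lemma~\ref{lem:division} thus applies with $A=A_x$, $\Lambda=\lambda L/\delta$, and $\alpha_0=\delta$. By Jensen's inequality and \eqref{eq:s}, these symbols contribute at most $C'(4\lambda\varepsilon+\negl)^{c'}$, where $C'$ and $c'$ depend only on $\lambda$ and $\delta$. This is at most $\delta$ for small $\varepsilon$ and large $n$.
\end{proof}

\subsection{Estimating the Shape of the Source}

We now show that the moments of $G_M$ can be estimated when $\alpha$ is bounded below and $m=o(n^2)$. Variances are easier to compute in the \emph{independent model}, where the $\theta_x$ are i.i.d.\ with law $G_M$ and $N_x\sim\Poi(\theta_x)$. Write $E^*$ for expectation in that model. The following lemma transfers the results back.

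\begin{lem}\label{lem:compare}
Let $\Psi(\theta)$ be a polynomial of degree at most $d$ that is nonnegative on $[0,\lambda]^m$, and let $m\ge2d$. Then $E_M\Psi\le C_d\,E^*\Psi$, where $C_d$ depends only on $d$.
\end{lem}
\begin{proof}
By averaging over permutations, assume that $\Psi$ is symmetric. Then $E_M\Psi=\Psi(M)$. Let $\psi_0=1,\psi_1,\dots$ be the orthonormal polynomials of $G_M$ of degree at most $d$, regarded as functions on its support. There are fewer than $d+1$ of them if the support is small. Every atom has mass at least $1/m$, so $|\psi_i|\le\sqrt m$.

On the support of the independent model, $\Psi$ is a linear combination of the boundedly many functions
\[
U_{\mathbf{i}}=\sum_{x_1,\dots,x_l\text{ distinct}}\ \prod_{k=1}^l\frac{\psi_{i_k}(\theta_{x_k})}{\sqrt m},
\qquad 0\le l\le d,\quad 1\le i_1\le\dots\le i_l .
\]
They are orthogonal under $E^*$, and $E^*U_{\mathbf{i}}^2\ge2^{-d}$. So the coefficients are at most $C_d(E^*\Psi^2)^{1/2}$ in absolute value.

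By inclusion--exclusion, $U_{\mathbf{i}}$ is a polynomial, depending only on $l$, in the sums
\[
S_B=\sum_x\prod_{k\in B}\frac{\psi_{i_k}(\theta_x)}{\sqrt m},\qquad\emptyset\ne B\subseteq\{1,\dots,l\}.
\]
At the point $M$, we have $S_B=0$ if $|B|=1$, and otherwise $|S_B|\le1$ by the Cauchy--Schwarz inequality. Under $E^*$, the sum $S_B$ has this same value as its mean. It has variance at most one and independent terms bounded by one, so each of its moments is bounded. Consequently, both $\Psi(M)$ and $(E^*\Psi^4)^{1/4}$ are at most $C_d(E^*\Psi^2)^{1/2}$. H\"older's inequality $E^*\Psi^2\le(E^*\Psi)^{2/3}(E^*\Psi^4)^{1/3}$ then gives $(E^*\Psi^2)^{1/2}\le C_dE^*\Psi$.
\end{proof}

Define the normalized cumulants $\gamma_i=\gamma_i(M)$ by
\[
\kappa(u)=\log\int e^{ut}G_M(dt)=\rho\sum_{i\ge1}\gamma_iu^i .
\]
Then $\gamma_1=1$. The $i$th moment of $G_M$ is at most $\rho\lambda^{i-1}$, so $|\gamma_i|$ is bounded in terms of $i$ and $\lambda$. In the rest of this section, constants may also depend on $L$ and on the orders $l$ and $r$. Put
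\[
\beta_i(x)=\rho\sum_vW_v(A_x)^i,\qquad S_i=\sum_x\beta_i(x).
\]
These numbers are known to the estimator, and $\beta_i(x)\le\beta_1(x)\le L$ by \eqref{eq:sets}. Define $Z_{x,l}$, a polynomial of degree $l$ in $Y(A_x)$, by
\[
\sum_{l\ge0}Z_{x,l}s^l=(1+s)^{Y(A_x)}\exp\Bigl(-\sum_{i\ge1}\gamma_i\beta_i(x)s^i\Bigr).
\]

\begin{lem}\label{lem:variance}
For $l\ge1$ and all real weights $\omega(x)$,
\[
E_M\Bigl(\sum_x\omega(x)Z_{x,l}\Bigr)^2\le\frac C\rho\sum_x\omega(x)^2\beta_l(x).
\]
\end{lem}
\begin{proof}
The conditional second moment given $\theta$ is a nonnegative polynomial of degree at most $2l$. By Lemma~\ref{lem:compare}, we may work in the independent model. Since $2|\omega(x)\omega(z)|\le\omega(x)^2+\omega(z)^2$, it suffices to prove
\begin{equation}\label{eq:rowsum}
\sum_z|E^*Z_{x,l}Z_{z,l}|\le C\beta_l(x)/\rho .
\end{equation}

Write $a_v=W_v(A_x)$, $a'_v=W_v(A_z)$, and $c_v=W_v(A_x\cap A_z)$. Given $\theta$, the expectation of $(1+s)^{Y(A_x)}(1+t)^{Y(A_z)}$ is $\exp\sum_v\theta_v(sa_v+ta'_v+stc_v)$. Hence $E^*Z_{x,l}Z_{z,l}$ is the coefficient of $s^lt^l$ in
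\[
\exp\sum_v\bigl(\kappa(sa_v+ta'_v+stc_v)-\kappa(sa_v)-\kappa(ta'_v)\bigr).
\]
The exponent contains only monomials $s^dt^{d'}$ with $d,d'\ge1$. Since $c_v\le a_v$ and $a'_v\le1$, the coefficient of such a monomial with $d,d'\le l$ is at most $C(u_d+u'_d)$ in absolute value, where
\[
u_d=\rho\sum_va_v^da'_v,\qquad u'_d=\rho\sum_va_v^{d-1}c_v .
\]
In each product that contributes to $s^lt^l$, the indices $d$ add up to $l$. The weighted inequality of arithmetic and geometric means gives
\[
|E^*Z_{x,l}Z_{z,l}|\le C\sum_{d=1}^l\bigl(u_d^{l/d}+(u'_d)^{l/d}\bigr).
\]

By \eqref{eq:sets}, $\rho\sum_va'_v\le L$, and $\bar c:=\rho\sum_vc_v=n\Wb(A_x\cap A_z)\le La_z$. H\"older's inequality now yields
\[
u_d^{l/d}\le C\rho\sum_va_v^la'_v,\qquad
(u'_d)^{l/d}\le\rho\sum_v\bar c^{\,l/d-1}a_v^{l-l/d}c_v\le(La_z)^l+\rho\sum_va_v^{l-1}c_v .
\]
The last step uses $\bar c^{\,l/d-1}a_v^{l-l/d}\le\bar c^{\,l-1}+a_v^{l-1}$. Finally, sum over $z$. By the second part of \eqref{eq:sets}, $\rho\sum_za'_v\le L$ and $\rho\sum_zc_v\le La_v$. Every term therefore sums to at most $C\sum_va_v^l=C\beta_l(x)/\rho$, which proves \eqref{eq:rowsum}.
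\end{proof}

\begin{lem}\label{lem:cumulants}
Fix $L\ge1$, $\alpha_0>0$, and $r\ge1$, and let $m=o(n^2)$. There is a function $\hat\gamma_r$ of $Y$ such that $\hat\gamma_r-\gamma_r(M)=O_P(\sqrt m/n)$, uniformly over $M\in\mathcal{M}$ and over channels with $\alpha\ge\alpha_0$.
\end{lem}
\begin{proof}
Keeping only the terms $v=x$ gives $S_i\ge\rho\sum_x\alpha_x^i\ge n\alpha_0^i$. Hence
\begin{equation}\label{eq:snr}
\rho S_i\ge\alpha_0^i\,n^2/m\to\infty .
\end{equation}
Put $\hat\gamma_1=1$. For $r\ge2$, choose $\hat\gamma_r$ so that the coefficient of $s^r$ in
\[
\sum_x(1+s)^{Y(A_x)}\exp\Bigl(-\sum_{i\le r}\hat\gamma_i\beta_i(x)s^i\Bigr)
\]
vanishes. This equation is linear in $\hat\gamma_r$, with coefficient $-S_r$. Let $e_i=\hat\gamma_i-\gamma_i$, so that $e_1=0$. We prove by induction that $e_r=O_P((\rho S_r)^{-1/2})$. By \eqref{eq:snr}, this implies the lemma.

Expanding the defining equation expresses $e_rS_r$ as a fixed linear combination of the terms
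\begin{equation}\label{eq:terms}
e_{i_1}\cdots e_{i_k}\sum_x\omega(x)Z_{x,l},\qquad\omega=\beta_{i_1}\cdots\beta_{i_k},
\end{equation}
where $k,l\ge0$, $2\le i_1,\dots,i_k<r$, and $l+i_1+\dots+i_k=r$. We show that each term is $O_P(\sqrt{S_r/\rho})$. The factors $e_{i_t}$ are $O_P(1)$ by induction.

H\"older's inequality gives $\beta_i\le\beta_1^{(r-i)/(r-1)}\beta_r^{(i-1)/(r-1)}$ for $1\le i\le r$. Since all $\beta_i$ are at most $L$, a product of boundedly many such $\beta_i$ is at most $C\beta_r$ whenever the numbers $i-1$ add up to at least $r-1$. Note also that $2(i_t-1)\ge i_t$.

If $l\ge1$, these facts give $\omega^2\beta_l\le C\beta_r$. By Lemma~\ref{lem:variance}, the sum in \eqref{eq:terms} is $O_P(\sqrt{S_r/\rho})$.

If $l=0$, then $Z_{x,0}=1$, and the same facts give $\beta_{i_1}\beta_{i_2}^2\cdots\beta_{i_k}^2\le C\beta_r$. Thus $\omega^2\le C\beta_{i_1}\beta_r$, and $\sum_x\omega(x)\le C\sqrt{S_{i_1}S_r}$. Multiplying by $e_{i_1}=O_P((\rho S_{i_1})^{-1/2})$ again gives $O_P(\sqrt{S_r/\rho})$.
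\end{proof}

\begin{thm}\label{thm:upper}
If $\lambda$ is fixed and $n/\lambda\le m=o(n^2)$, then $\sup_W\Reg_{n,\lambda}(W)\to0$.
\end{thm}
\begin{proof}
Fix $\tau>0$. By Lemma~\ref{lem:minimax}, it suffices to prove $I(M;X|Y)\le\tau+o(1)$ uniformly over channels and priors. By Theorem~\ref{thm:weak}, there are $L$ and $\alpha_0>0$ such that this holds for all channels with $\alpha<\alpha_0$. Assume then that $\alpha\ge\alpha_0$, and take $\varepsilon$ from Theorem~\ref{thm:narrow}.

Let $a_i(M)=\rho^{-1}\int t^iG_M(dt)\le\lambda^{i-1}$. Expanding $e^{-t}$ in \eqref{eq:fg} gives
\[
\|g_M-g_{M'}\|\le\sum_{i\ge0}\frac{2^i}{i!}\,|a_{i+1}(M)-a_{i+1}(M')| .
\]
Each $a_i$ is a fixed polynomial in the bounded quantities $\rho,\gamma_1,\dots,\gamma_i$. So there are $r$ and $\delta>0$, depending only on $\lambda$ and $\varepsilon$, such that $\|g_M-g_{M'}\|\le\varepsilon$ whenever $|\gamma_i(M)-\gamma_i(M')|\le\delta$ for all $i\le r$.

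Partition $\mathbb{R}^r$ by a grid of cubes of side $\delta$, shifted uniformly at random. The vectors $\gamma=(\gamma_1,\dots,\gamma_r)$ and $\hat\gamma$ fall in different cubes with probability at most $E\min\{1,\|\hat\gamma-\gamma\|/\delta\}$. By Lemma~\ref{lem:cumulants}, this is $o(1)$. For the given prior, fix a shift for which the probability is at most this bound.

Let $Z$ be the cube containing $\gamma(M)$. It takes boundedly many values, so $H(Z|Y)=o(1)$ by Fano's inequality. Conditioned on any value of $Z$, the prior is $\varepsilon$-narrow. By Theorem~\ref{thm:narrow},
\[
I(M;X|Y)\le H(Z|Y)+I(M;X|Y,Z)\le o(1)+\tau .\qedhere
\]
\end{proof}

\section{Lower Bounds on the Regret}\label{sec:lower}

\subsection{Lower Bound for Alphabets of Quadratic Size}

We use a channel that hides each input in a random list. It is a limiting case of the subset selection channels of local privacy \cite{yb}. The oracle knows how much weight to give to the listed symbols, while the lists do not determine this weight.

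\begin{thm}\label{thm:lower}
Fix $\lambda,c>0$. Along any sequence with $n\to\infty$ and $m\ge cn^2$, there are channels $W$ with $\liminf\Reg_{n,\lambda}(W)>0$.
\end{thm}
\begin{proof}
Let $\beta=(1-e^{-\lambda})/4$, $\ell=\lfloor\beta m/n\rfloor$, and $u=\ell/m$, so that $nu\to\beta$. Let $W_x$ be uniform on the $\ell$-subsets of $\mathcal{A}$ that contain $x$. Let $M_0$ be the shape of the uniform distribution on $\mathcal{A}$, and $M_1$ that of a uniform distribution on $k=\lceil n/\lambda\rceil$ symbols. Write $P_0$ and $P_1$ for the corresponding laws of $Y$.

Under $P_0$, the outputs $S_1,S_2,\dots$ are uniform $\ell$-subsets. A source $p$ has likelihood ratio $\Lambda_p=\prod_i(p(S_i)/u)$ with respect to $P_0$. A uniform subset contains two given symbols with probability at most $u^2$. Hence
\[
E_0\Lambda_p\Lambda_{p'}=\exp\Bigl(n\Bigl(\frac{E_0\,p(S_1)p'(S_1)}{u^2}-1\Bigr)\Bigr)\le\exp\Bigl(\frac nu\sum_xp_xp'_x\Bigr).
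\]
Let $p$ and $p'$ be uniform on independent random $k$-subsets $T$ and $T'$. The exponent is at most $D|T\cap T'|$, where $D=2\lambda^2/\beta$. A given set of $i$ symbols lies in $T'$ with probability at most $(k/m)^i$. Therefore
\[
E_0\Bigl(\frac{dP_1}{dP_0}\Bigr)^2\le Ee^{D|T\cap T'|}\le\Bigl(1+(e^D-1)\frac km\Bigr)^k=O(1).
\]
By the Cauchy--Schwarz inequality, events of vanishing $P_0$-probability also have vanishing $P_1$-probability.

Suppose that some estimators $q$ have vanishing regret along a subsequence. Let $U$ be the union of the observed subsets. By \eqref{eq:excess} and Pinsker's inequality, $E_i|q(U|Y)-q_{M_i}(U|Y)|\to0$ for $i=0,1$.

The oracle for $M_0$ is uniform. It gives $U$ a mass of at most $u$ times the sample size, and this bound tends to $\beta$ in probability. So the event $q(U|Y)>2\beta$ has vanishing probability under $P_0$, and hence under $P_1$. Thus $E_1q(U|Y)\le2\beta+o(1)$. On the other hand, every emitted symbol belongs to $U$, so
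\[
E_1q_{M_1}(U|Y)=P(X\in U|M_1)\ge P(J\ge1|M_1)=1-e^{-n/k}\to4\beta .
\]
This is a contradiction.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\subsection{Lower Bound for Polylogarithmic Multiplicities}

A larger sample can make it impossible to keep up with the oracle. It resolves fine features of the output distribution that only the oracle can interpret.

\begin{thm}\label{thm:polylog}
Fix $\varepsilon>0$ and let $\lambda=(\log n)^{2+\varepsilon}$. Along some sequence with $n\to\infty$ and $m\le n$, there are channels $W$ with $\liminf\Reg_{n,\lambda}(W)>0$.
\end{thm}
\begin{proof}
Let $m=4k$ and $n=\lceil m(\log m)^{2+3\varepsilon/4}\rceil$. Label the symbols $(i,a)$, with $1\le i\le k$ and $1\le a\le4$. For $a\le3$, the channel maps $(i,a)$ to the output $i$ with probability $a/3$, and otherwise to an erasure. It always erases $(i,4)$.

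Choose $\vartheta<1$ with $\vartheta(1+\varepsilon/4)>1$. Let $\ell_j=\ell_1j^{-1/\vartheta}$, with $\sum_j\ell_j=1/2$. Let $\chi$ be the density of a sum of independent uniform variables, two on each interval $[-\ell_j,\ell_j]$. It is even and supported on $[-1,1]$, and for some $C,c>0$,
\[
0\le\hat\chi(u)=\prod_j\Bigl(\frac{\sin\ell_ju}{\ell_ju}\Bigr)^2\le Ce^{-c|u|^\vartheta}.
\]
The bound holds because each factor with $\ell_j|u|\ge2$ is at most $1/4$. Let $\omega\sim(\log m)^{1+\varepsilon/4}$ be a multiple of $\pi/\ell_1$. Then $\hat\chi$ and its derivative vanish at all nonzero multiples of $\omega$.

Put $(c_1,c_2,c_3)=(1,-2,1)$ and $\chi_a^\pm(t)=\chi(t-4\mp c_a)$, and define
\[
\phi_0=\frac16\sum_{a=1}^3(\chi_a^++\chi_a^-),\qquad
\phi_\pm(t)=\phi_0(t)+\frac1{12}\sum_{a=1}^3\chi_a^\pm(t)\cos(a\omega t).
\]
The functions $\phi_\pm$ are probability densities on $[1,7]$ with mean $4$, and $\phi_\pm\ge\phi_0/2$.

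Under the hypothesis $\pm$, draw weights $t_x$ independently from $\phi_\pm$. Let $S=\sum_xt_x$ and $p_x=t_x/S$. Then $np_x\le7n/m\le\lambda$ for large $m$. Given its shape, $p$ is uniformly ordered. The law of $Y$ given $p$ depends only on $S$ and on the numbers $z_i=t_{i,1}+2t_{i,2}+3t_{i,3}$. In particular, $Y_i\sim\Poi(nz_i/(3S))$.

\emph{The two hypotheses give nearly the same law of $Y$.} Let $\xi$ be an independent variable with density $\phi_0$. The pair $(z_i,\ t_{i,1}+t_{i,2}+t_{i,3}+\xi)$ has characteristic function $\hat\phi_0(v)\prod_{a=1}^3\hat\phi_\pm(au+v)$. Expanding the cosines writes this as a sum of terms indexed by $\mathbf{j}\in\{-3,\dots,3\}^3$. The term $\mathbf{j}$ is bounded in absolute value by
\[
\hat\chi(v)\prod_{a=1}^3\hat\chi(au+v-j_a\omega).
\]
The term $\mathbf{j}=0$ does not depend on the hypothesis. Neither do the terms $(1,2,3)$ and $(-1,-2,-3)$, because $\sum_ac_a=\sum_aac_a=0$. For every other $\mathbf{j}$, the point $(\mathbf{j},0)$ lies off the plane $\{(u+v,2u+v,3u+v,v)\}$. The integral of the displayed bound over $(u,v)$ is then $O(e^{-c'\omega^\vartheta})=o(1/m)$, for some $c'>0$.

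The pair has bounded support. By Fourier inversion, its two laws are thus within $o(1/m)$ in $L_1$. The same argument in one dimension gives $\|(\phi_+-\phi_-)*\phi_0\|=o(1/m)$.

Generate each $t_{i,4}$ from $\phi_0$ or from $2\phi_\pm-\phi_0$, according to a fair coin, and condition on the coins. With probability $1-2^{-k}$, one of these weights has density $\phi_0$ and can serve as $\xi$. Change the hypothesis for one triple, or for one of the other weights $t_{i,4}$, at a time. Each of these at most $2k$ changes moves the law of $(z_1,\dots,z_k,S)$ by $o(1/m)$. Hence the two laws of $Y$ are within $o(1)$.

\emph{The oracle's estimates differ.} Let $\hat z_i=12mY_i/n$. Then
\[
E|\hat z_i-z_i|=O\bigl(\sqrt{m/n}+m^{-1/2}\bigr)=o(1/\omega).
\]
Define $\psi(x,Y)=\cos(\omega\hat z_i)$ if $x=(i,1)$, and $\psi(x,Y)=0$ for all other symbols. By the double zeros of $\hat\chi$,
\[
\int e^{\mathrm{i}a\omega t}\phi_\pm(t)\,dt=\frac1{24}\quad(a=2,3),\qquad
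\int te^{\mathrm{i}\omega t}\phi_\pm(t)\,dt=\frac{4\pm1}{24}.
\]
So $E[t_{i,1}\cos(\omega z_i)]=(4\pm1)/24^3$. By the law of large numbers, $\sum_xp_x\psi(x,Y)$ converges in $L_1$ to $b_\pm=(4\pm1)/(16\cdot24^3)$. So does its conditional expectation given $(M,Y)$, which is $\sum_xq_M(x|Y)\psi(x,Y)$.

Let $q$ have regret at most $R$ for every shape, and put $T=\sum_xq(x|Y)\psi(x,Y)$. By \eqref{eq:excess} and Pinsker's inequality, $E_\pm|T-b_\pm|\le\sqrt{2R}+o(1)$. The statistic $T$ is a bounded function of $Y$, whose two laws are within $o(1)$. Hence $b_+-b_-\le2\sqrt{2R}+o(1)$, and $R$ is bounded away from zero.
\end{proof}

\end{document}
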